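# On the Stitching Capacity of Intertwiner Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Two networks can often be stitched together by a layer that only permutes and rescales neurons, that is, by an element of the intertwiner group $G_{\mathrm{ReLU}}$. We determine what such a layer can do when the networks have no neurons in common. We study a layer of width $n$ with independent Gaussian incoming and outgoing weights, whose effective input and output dimensions satisfy $d\gg\log n$, $m\gg\log^2 n$ and $n\log n=O(md)$. For Lipschitz losses, we prove that searching over permutations and bounded scalings is no better than redrawing the outgoing weights $n!$ times at a free global scale. Permutations at that scale match any such draw that is not concentrated on a few principal components. For squared error and targets with the same property, this gives the exact limiting optimum, and finitely many linear assignment problems reach it to any fixed accuracy. For two independently initialized ReLU networks with $d$ spherical inputs and $d$ outputs, the transition from failure to the performance of unrestricted linear stitching occurs at $n\log n\asymp d^2$. At this width all correlations between neurons of the two networks vanish, and stitching layers of rank $o(d)$ explain nothing.

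## 1 Introduction

Whether independently trained networks learn the same features is a basic question about deep learning. Model stitching turns it into an experiment: one feeds the hidden state of a source network, through a simple trainable layer, into the later layers of a target network. The smaller the class of layers that suffices, the more alike the networks are taken to be.

Godfrey, Brown, Emerson and Kvinge [GBEK22] proposed a canonical class, the *intertwiner group* of the activation function. For ReLU it consists of the matrices $PD$, with $P$ a permutation and $D$ positive diagonal. They proved that it stitches two networks whose weights lie in one orbit. They also found experimentally that it stitches independently trained networks fairly well, often better than low-rank maps with more parameters. They read this as evidence that the group accounts for much of the difference between the networks, while raising the concern that its $n!$ components might make it larger than its dimension suggests.

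To interpret such an experiment one must know what the group achieves when there is no correspondence between neurons to find. We compute this in a model where the weights on both sides of the stitch are Gaussian. The earlier layers may be arbitrary, provided they produce normalized features, and the later layers may be any Lipschitz map independent of the outgoing weights. The width $n$ and the effective dimensions $d,m$ on the two sides satisfy $d\gg\log n$, $m\gg\log^2n$ and $n\log n=O(md)$. Scalings are bounded by an arbitrarily large constant.

**Intertwiner groups as random codes:** The $n!$ networks obtained by permuting one layer share all their weights. Theorem 3.2 shows that they nevertheless behave like $n!$ independent networks. Scalings contribute only a global scale, and the permutations supply their full $\log n!$ nats. The one exception is that permutations cannot put energy into a few principal components.

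**A formula for the stitching error:** Let $\mathcal C$ be the covariance of the next layer's pre-activations. For a target $T$ spread over many principal components, Theorem 4.1 shows that the optimal squared error is asymptotically
$$\langle T,(I+s\mathcal C)^{-1}T\rangle,\qquad\text{where}\quad \log\det(I+s\mathcal C)=2\log n!.$$
Although the objective is a quadratic assignment problem, the scalings in $G_{\mathrm{ReLU}}$ allow this value to be approached by a bounded number of linear assignments (Theorem 4.2).

**Stitching without shared neurons:** Section 5 treats two independently initialized networks, where the target depends on the outgoing weights. For ReLU networks with $d$ spherical inputs and $d$ outputs we obtain the entire transition curve. Width of order $d^2/\log d$ suffices for $G_{\mathrm{ReLU}}$ to recover any fixed fraction, below one, of what linear stitching recovers. Matching the neurons themselves requires width exponential in $d$ [Fer+24].

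In this model, then, stitching with the intertwiner group succeeds, and beats low-rank stitching, between networks whose individual neurons are asymptotically uncorrelated.

## 2 Related work

Stitching was introduced in [LV15] and developed in [BNB21, Csi+21]. Experiments in [SMM25] show that dissimilar networks can be stitched. The closest work to ours is [GBEK22], whose appendix compares $G_{\mathrm{ReLU}}$ with low-rank matrices by counting grid points. At relative precision much finer than $1/n$, that count makes even the rank-one matrices the larger class. Corollary 5.2 shows that at constant accuracy the order of stitching performance can be the opposite, by a wide margin.

Permutation alignment is central to work on mode connectivity and merging [Ent+22, AHS23, ICK26]. The guarantees in [Ent+22, Fer+24] pair each neuron with a nearby neuron, and [Fer+24] proves that this needs exponential width. Our permutations pair unrelated neurons whose errors cancel in the next layer. In [GRP23], tuning scalings and biases in a random layer of width $d^2$ reproduces a layer of width $d$ exactly. That result uses continuous parameters, whereas ours concerns constant accuracy and is driven by the discrete ones. Approximation of orthogonal maps by permutations is studied in [Bar05], and Gaussian models of trained weights in [Gut+24].

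Theorem 3.2 is a random coding theorem in the spirit of the random energy model [Der81]. Sparse regression codes attain the Gaussian rate-distortion bound [VJT14, VST14], and our algorithm adapts the successive approximation and power allocation of [VST14]. Those codes have an independent vector for each available choice. Here $n^2$ choices are built from only $2n$ vectors, and each vector can be used once. Related optimization problems over permutations, with independent entries and a single objective, are solved in [MS21, DDG24]. Our proof combines a planted second moment argument (compare [MNSZ22]), a blowing-up argument in the style of [AGK76], and amplification by concentration [Fri90].

## 3 The capacity of an intertwiner group

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $s_k(\cdot)$ for the $k$-th singular value. Put $|X|_k=(\sum_{j\le k}s_j(X)^2)^{1/2}$. All objects may depend on $n$, and "w.h.p." means with probability tending to one.

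Let $\Sigma_n$ be the permutation matrices. For a constant $\Lambda$ let
$$\mathcal M_\Lambda=\{PD:\ P\in\Sigma_n,\ D\text{ diagonal},\ \|D\|\le\Lambda\},\qquad G_\Lambda=G_{\mathrm{ReLU}}\cap\mathcal M_\Lambda .$$
For the nonlinear activations treated in [GBEK22], the intertwiner group contains $\Sigma_n$ and consists of matrices $PD$.

### 3.1 The model

Let $x$ be a random data point, including any label, and let $\mathcal H$ be the space of square-integrable functions of $x$. The earlier layers of the source network compute a feature vector $\varphi(x)$ with
$$|\varphi(x)|=1,\qquad \|\mathbb E_x\,\varphi\varphi^T\|\le 1/d .$$
Let $\sigma$ be $1$-Lipschitz and let $u_1,\dots,u_n$ be independent standard Gaussian vectors. The source neurons, centered over the data as in batch normalization, are
$$h_i(x)=\sigma(\langle u_i,\varphi(x)\rangle)-\mathbb E_{x'}\sigma(\langle u_i,\varphi(x')\rangle).$$
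Their kernel is the operator $K=\mathbb E\,h_i\otimes h_i$ on $\mathcal H$.

The target network reads the layer through a matrix $W$, with any number of rows. Its $n$ columns are $N(0,S)$ vectors, independent of each other and of the source, where
$$\operatorname{tr}S\le1,\qquad\|S\|\le1/m .$$
Stitching with a matrix $g$ produces the pre-activations
$$X_g(x)=n^{-1/2}\,W g\,h(x).$$
Define $H:\mathcal H\to\mathbb R^n$ by $(Hf)_i=n^{-1/2}\langle h_i,f\rangle$. We identify $X_g$ with the operator $WgH$, so that $|X_g|^2=\mathbb E_x|X_g(x)|^2$. Throughout we assume
$$\frac{d}{\log n}\to\infty,\qquad\frac{m}{\log^2n}\to\infty,\qquad n\log n=O(md).\tag{3.1}$$

A **loss** is a functional of one of the forms
$$L(X)=\mathbb E_x\,\ell(x,X(x))\qquad\text{or}\qquad L(X)=\big(\mathbb E_x\,\ell(x,X(x))^2\big)^{1/2},$$
where $\ell(x,\cdot)$ is $1$-Lipschitz and $\ell(\cdot,0)\in\mathcal H$. The function $\ell$ contains the later layers and the task. It may depend on the source neurons but not on $W$. Every loss is $1$-Lipschitz for $|\cdot|$.

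**Definition 3.1.** A sequence of operators $X$ is **diffuse** if $|X|_{\lceil\log n\rceil}\to0$.

Thus the top $\log n$ principal components carry vanishing energy. It is enough that $\|X\|=o(1/\sqrt{\log n})$, which holds w.h.p. for $\xi:=X_I$.

### 3.2 The main theorem

Among $n!$ independent draws of $W$, one expects to see an event when its probability exceeds $1/n!$. The same criterion governs the intertwiner group.

**Theorem 3.2.** *There are a constant $\kappa$ and events $\Omega_n$ for the source neurons, with $\mathbb P(\Omega_n)\to1$, with the following property. Fix $\Lambda$, neurons in $\Omega_n$, a loss $L$ and a level $a=a_n$, and take probabilities over $W$.*

*(i) Let $\mathcal T\subseteq[0,\Lambda]$. Suppose that for some fixed $\varepsilon>0$,*
$$\sup_{t\in\mathcal T}\ \mathbb P\Big(L(t\xi)\le a,\ \|\xi\|\le\kappa/\sqrt{\log n}\Big)\le(n!)^{-1-\varepsilon}.$$
*Then w.h.p. $L(X_g)\ge a-o(1)$ simultaneously for all $g\in\mathcal M_\Lambda$ with $|g|/\sqrt n\in\mathcal T$.*

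*(ii) Suppose that for some $t=t_n\in[0,\Lambda]$ and $\delta_n\to0$,*
$$\mathbb P\Big(L(t\xi)\le a,\ |\xi|_{\lceil\log n\rceil}\le\delta_n\Big)\ge(n!)^{-1-o(1)}.$$
*Then w.h.p. some $P\in\Sigma_n$ has $L(tX_P)\le a+o(1)$. This part holds for every $1$-Lipschitz functional $L$.*

The choice $\mathcal T=[0,\Lambda]$ covers ReLU. The choice $\mathcal T=\{1\}$ covers activations such as GELU and tanh, whose intertwiner groups are finite.

**Remark 3.3.** Some restriction on $\xi$ is necessary in (ii). W.h.p. every $X_P$ has operator norm at most $\kappa/\sqrt{\log n}$, whereas $n!$ independent draws can include some of constant operator norm. The two parts leave open only what can be gained from draws with $\|\xi\|$ of order exactly $1/\sqrt{\log n}$.

Part (ii) is the main difficulty. Two permutations that agree on $qn$ neurons give outputs with correlation about $q$, and the ordinary second moment is exponentially too large, even for linear $L$. We repair it by showing that typically no set of $qn$ neurons carries much more than a fraction $q$ of the information that the loss is small. All proofs are in Appendix A.

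## 4 The stitching error in closed form

Let $\mathcal C=S\otimes K$, acting by $X\mapsto SXK$. From now on assume that $\operatorname{tr}\mathcal C$ is bounded away from zero. Define $s>0$ and $\mathcal E(T)$ by
$$\log\det(I+s\mathcal C)=2\log n!,\qquad \mathcal E(T)=\langle T,(I+s\mathcal C)^{-1}T\rangle.\tag{4.1}$$
Equivalently, $\mathcal E(T)=\min_Z\big(|T-\mathcal C^{1/2}Z|^2+|Z|^2/s\big)$. This is the value of a ridge regression whose penalty is set by the number of permutations.

**Theorem 4.1.** *Let $T$ be diffuse and independent of $W$, with $|T|=O(1)$. For every sufficiently large constant $\Lambda$, w.h.p.*
$$\inf_{g\in G_\Lambda}|T-X_g|^2=\mathcal E(T)+o(1).$$
*The same holds for the infimum over $\mathcal M_\Lambda$, and over the matrices $tP$ with $0<t\le\Lambda$ and $P\in\Sigma_n$.*

If $\mathcal C$ has $md$ equal eigenvalues and $T$ lies in its range, then $\mathcal E(T)=|T|^2\exp(-2\log n!/(md))$. This is Shannon's distortion for a Gaussian source and a codebook of size $n!$.

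Individual scalings do not improve the optimum, but they give a way to find it. Fix an integer $b$ and split the indices into $b$ batches of size $\lfloor n/b\rfloor$. Define $s=s_0>\dots>s_b=0$ by $\log\det(I+s_j\mathcal C)=2(1-j/b)\log n!$, and put
$$\mathcal R_j=(I+s_j\mathcal C)^{-1},\qquad c_j=\operatorname{tr}(\mathcal C\mathcal R_j),\qquad\tau^2=\frac{2\log n!}{b}.$$
Starting from $T_0=T$, do the following for $j=0,\dots,b-1$.

1. Set $Z_j=\mathcal R_jT_j$.
2. Regard batch $j$ as a layer of width $\lfloor n/b\rfloor$. Find the permutation of it whose output $\xi_j$ maximizes $\langle Z_j,\xi_j\rangle$. This is a linear assignment problem.
3. Set $\lambda_j=\tau|\mathcal C^{1/2}Z_j|/c_j$ and $T_{j+1}=T_j-\lambda_j\xi_j$.

Then $\sum_j\lambda_j\xi_j=X_g$ for a matrix $g=PD$. Giving leftover neurons and zero entries a tiny positive scale puts $g$ in $G_{\mathrm{ReLU}}$.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1 there is a constant $C$ such that, for every fixed and sufficiently large $b$, w.h.p. $\|g\|\le C$ and $|T-X_g|^2\le\mathcal E(T)+C/\sqrt b$.*

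## 5 Stitching two independent networks

Now give the target network its own neurons $\tilde h_i$, with operator $\tilde H$ and kernel $\tilde K$. They are built as in Section 3.1 from possibly different features $\tilde\varphi$ satisfying the same bounds, independently of $h$ and $W$. The stitch should reproduce the target's own pre-activations $T=W\tilde H$, which depend on $W$.

**Theorem 5.1.** *For every sufficiently large constant $\Lambda$, w.h.p.*
$$\inf_{g\in G_\Lambda}|W\tilde H-WgH|^2=\operatorname{tr}\big[(S\otimes\tilde K)(I+s\mathcal C)^{-1}\big]+o(1),$$
*while $\max_{i,j}|\langle h_i,\tilde h_j\rangle|=O(\sqrt{\log n/d})$.*

**Corollary 5.2.** *Let $x$ be uniform on the unit sphere of $\mathbb R^d$. Take $\varphi(x)=\tilde\varphi(x)=x$, $\sigma=\mathrm{ReLU}$ and $S=I_d/d$, and suppose $2n\log n/d^2\to\beta\in(0,\infty)$. Put $c=1-2/\pi$ and let $y>0$ solve*
$$\log(1+y)+cy=\beta .$$
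*Then $4\inf_g|W\tilde H-WgH|^2$ has the following limits in probability.*

| Stitching class | Limit |
|---|---|
| The zero map, or all matrices of rank at most $r=o(d)$ | $c+1$ |
| $G_\Lambda$, for $\Lambda$ large | $c+\dfrac1{1+y}$ |
| All $n\times n$ matrices | $c$ |

The intertwiner group therefore recovers the fraction $y/(1+y)$ of what linear stitching recovers. This is one half at $n\log n\approx0.53\,d^2$ and nine tenths at $n\log n\approx2.79\,d^2$. For every $\beta$, the $G_{\mathrm{ReLU}}$-Procrustes similarity of [GBEK22] between the centered layers tends to $1-1/\sqrt2$, its value for mutually orthogonal sets of neurons.

## 6 Limitations

The weights adjacent to the stitch are Gaussian. This is exact at initialization, but for trained networks it is a null model, and we do not claim that it explains the particular measurements of [GBEK22]. Our results are asymptotic and give no useful rate in $n$. They do not cover unbounded scalings, heads with diverging Lipschitz constants, or effective dimensions smaller than (3.1) allows. For general losses the gap described in Remark 3.3 remains. The algorithm is analyzed only for targets independent of $W$.

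## 7 Conclusion

In the model studied here, the stitching power of an intertwiner group is set by the entropy $\log n!$ of its permutations, and its $n$ continuous parameters add only a global scale. For squared error this gives an explicit baseline, computed from the target and two covariance operators. A small stitching error indicates shared neurons only to the extent that it improves on what unrelated neurons already achieve.

## A Proofs

### A.1 Conventions and standard tools

Put $N=n\log n$. The hypotheses on $\varphi$ and $S$ survive when $d$ and $m$ are decreased. We may therefore assume $md\asymp N$, with (3.1) still in force. Then $m=o(n)$ and $d\log n=o(n)$.

Constants $C$ may depend on $\Lambda$ and on the constants in the hypotheses, but not on auxiliary small parameters unless so marked. An event is *overwhelming* if it fails with probability $O(e^{-4N})$. Any $n!\,e^{O(n)}$ such events hold simultaneously w.h.p. Results proved for all deterministic sequences also apply to random inputs that are independent of $W$ and meet the hypotheses w.h.p.

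We write $\gamma$ for standard Gaussian measure and use the following facts.

**(G1) Concentration** [Led01]. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean, or from its median, by more than $u$ with probability at most $2e^{-u^2/2}$. Its variance is at most $1$.

**(G2) Entropy contraction**, a consequence of [Gro75]. If $Y\sim\nu$ and $G\sim\gamma$ are independent, the law of $\sqrt q\,Y+\sqrt{1-q}\,G$ has relative entropy at most $q\,\mathrm{KL}(\nu\|\gamma)$ with respect to $\gamma$.

**(G3) Chevet and Hanson–Wright inequalities** [Ver18]. For a standard Gaussian matrix $\Gamma$, $\mathbb E\|A\Gamma B\|\le|A|\|B\|+\|A\||B|$. A Gaussian quadratic form with matrix $M$ deviates from its mean by more than $C(\sqrt u\,|M|+u\|M\|)$ with probability at most $2e^{-u}$.

**(G4) Low-rank nets** [CP11, Lemma 3.1]. There is a set of $e^{O(k(r+p))}$ matrices $M\in\mathbb R^{r\times p}$, of rank at most $k$ and with $|M|=1$, such that $|Y|_k\le2\max_M\langle Y,M\rangle$ for all $Y$.

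By (G1), for each deterministic $M$, overwhelmingly
$$|WM|\le|M|+C\sqrt d\,\|M\|.\tag{A.1}$$
By (G1) and (G3), $\|W\|\le3\sqrt{n/m}$ w.h.p.

For families of bounded matrices, write $M\simeq M'$ if for every $\eta>0$ the difference has at most $C_\eta\log n$ singular values above $\eta$, uniformly over the family for large $n$. This relation respects sums and products. If $M^TM\simeq\alpha I$, polar decomposition gives $M\simeq\sqrt\alpha\,J$ with $J^TJ=I$. The range of $J$ can be placed in any sufficiently large subspace containing that of $M$.

### A.2 The source neurons

Let $\hat K=H^TH$.

**Lemma A.1.** *The following hold w.h.p.*

*(a) $|H|\le2$, $\|H\|\le C/\sqrt d$, $\|\hat K-K\|=o(1/d)$ and $\operatorname{tr}(\hat K-K)=o(1)$.*

*(b) For all $R\in\mathcal M_1$ and $k\ge1$,*
$$s_k\Big(H^TRH-\frac{\operatorname{tr}R}{n}\hat K\Big)\le\frac{o(1)+C\sqrt{\omega/k}}{d},$$
*where $\omega=\log n$ in general and $\omega=1$ for diagonal $R$.*

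*(c) Uniformly over diagonal $D$ with $\|D\|\le1$,*
$$\mathbb E_x\big(|Dh(x)|-n^{-1/2}|D|\,|h(x)|\big)^2=o(n).$$

*Proof.* The map $u_i\mapsto h_i\in\mathcal H$ is $d^{-1/2}$-Lipschitz, with $\mathbb Eh_i=0$ and $\mathbb E|h_i|^2\le1$. Parts (a) and (b) use only these facts. By (G1), $\|K\|\le1/d$, $\mathbb E\max_i|h_i|^2\le C$, and $|H|^2=\operatorname{tr}K+o(1)$ w.h.p.

For a unit vector $v$, the function $|\sum_iv_ih_i|$ has mean at most $1$ and is $d^{-1/2}$-Lipschitz in $u=(u_i)$. A net of $5^n$ vectors gives $\|H\|\le C/\sqrt d$, both w.h.p. and in mean square.

Fix a signed permutation matrix $R$. Then $H^TRH=n^{-1}\sum_i\pm h_{\pi(i)}\otimes h_i$ has mean $(\operatorname{tr}R/n)K$. Call the centered sum $M_R$. Its terms split into four classes, each consisting of independent terms: the fixed points, and three matchings covering the other cycles.

Symmetrize each class and work in the span of the $h_i$. The matrix Khintchine inequality [Tro15, Theorem 4.1.1] bounds the expected norm of $\sum_i\pm A_i$, for $n\times n$ matrices and random signs, by $C\sqrt{\log n}$ times the square root of $\max(\|\sum A_iA_i^T\|,\|\sum A_i^TA_i\|)$. Hence
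$$\mathbb E\|M_R\|\le C\sqrt{\frac{\log n}{n}}\ \mathbb E\big[\|H\|\max_i|h_i|\big]\le C\sqrt{\frac{\log n}{nd}}=o(1/d).$$
Taking $R=I$ completes (a).

On the set $\{\|H\|\le C/\sqrt d\}$, the function $|M_R|_k$ is $C/(d\sqrt n)$-Lipschitz in $u$. Extend it to all $u$ with the same constant. The extension has median at most $o(\sqrt k/d)$. So on that set, outside probability $2e^{-2n\omega}$,
$$|M_R|_k\le\big(o(\sqrt k)+C\sqrt\omega\big)/d .$$
Take a union over $k\le n$ and over the $2^nn!$ signed permutations, or the $2^n$ diagonal ones. Convexity extends the bound to $\mathcal M_1$. Now (b) follows from $s_k\le|\cdot|_k/\sqrt k$ and (a), and for $k>n$ from monotonicity.

For (c), each $h_i(x)$ is centered and $2$-Lipschitz in $u_i$, so it has bounded fourth moment. For fixed $D$, the inequality $(\alpha-\alpha')^2\le|\alpha^2-\alpha'^2|$ for nonnegative numbers shows that the left side has expectation $O(\sqrt n)$. Its square root is $2d^{-1/2}$-Lipschitz in $u$. By (G1), that square root exceeds $\eta\sqrt n$ with probability at most $2e^{-c\eta^2nd}$. A union over an $\eta$-net of $(3/\eta)^n$ diagonal matrices, together with $|H|\le2$, proves (c). ∎

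Let $\Omega_n$ be the event in Lemma A.1, and fix neurons in it. Applying (A.1) to signed permutations and using convexity, w.h.p.
$$|X_{PD}|\le C\|D\|\quad\text{for all }P\in\Sigma_n\text{ and diagonal }D.\tag{A.2}$$
By (G3), $\mathbb E\|\xi\|=O(d^{-1/2}+m^{-1/2})$, so $\xi$ is diffuse w.h.p.

For $\theta>0$, let $O=O_\theta\in\mathbb R^{n\times p}$ have as columns the orthonormal eigenvectors of $HH^T$ with eigenvalue at least $\theta/d$. Then
$$p\le4d/\theta,\qquad\|(I-OO^T)H\|\le\sqrt{\theta/d}.$$
Also $O=HE$ with $\|E\|^2\le d/\theta$, so Lemma A.1(b) gives
$$s_k\Big(O^TRO-\frac{\operatorname{tr}R}{n}I\Big)\le\theta^{-1}\big(o(1)+C\sqrt{\omega/k}\big),\qquad R\in\mathcal M_1.\tag{A.3}$$

### A.3 A covering theorem for the symmetric group

**Proposition A.2.** *Let $r,p=o(n)$ and $rp=O(N)$, and let $\Gamma$ be an $r\times n$ standard Gaussian matrix. Let $O\in\mathbb R^{n\times p}$ have orthonormal columns and satisfy $O^TRO\simeq(\operatorname{tr}R/n)I$ for $R\in\mathcal M_1$. Let $A\subseteq\mathbb R^{r\times p}$ be closed, with*
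$$\gamma(A)\ge e^{-N-o(N)},\qquad\sup_{Y\in A}|Y|_{\lceil\log n\rceil}=o(\sqrt N).$$
*Then w.h.p. $\min_{P\in\Sigma_n}\operatorname{dist}(\Gamma PO,A)=o(\sqrt N)$.*

*Proof.* Put $Y_P=\Gamma PO$, which has law $\gamma$, and let $A_\rho=\{Y:\operatorname{dist}(Y,A)\le\rho\sqrt N\}$. It suffices to prove the claim along a further subsequence of any subsequence. By Helly's selection theorem we may assume that
$$f(\rho)=\lim N^{-1}\log\gamma(A_\rho)\in[-1,0]$$
exists for all $\rho>0$. Fix a continuity point $\rho$ of the monotone function $f$, and put $B=A_\rho$ and $\mu=\gamma(B)$.

Fix $\varepsilon>0$. Choose $\delta>0$ with $f(\rho+4\delta)<f(\rho)+\varepsilon$. Then choose a constant $0<\eta\le\min(\varepsilon,1/4)$ with $3\eta(\sqrt{rp}+\sqrt{8N})\le\delta\sqrt N$.

If $\Pi$ is an orthogonal projection of $\mathbb R^p$ of corank $O(\log n)$, then
$$Y\in B\ \Longrightarrow\ Y\Pi\in A_{\rho+o(1)}.\tag{A.4}$$
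Indeed, multiplication by $\Pi$ is a contraction and moves points of $A$ by $o(\sqrt N)$.

**Step 1: the joint law of $Y_I$ and $Y_P$.** Let $F\subseteq[n]$ have $\#F\le(1-\eta)n$. Put $q=\#F/n$ if this is at least $\eta$, and $q=0$ otherwise. We construct
$$U_F=qO+\sqrt{q(1-q)}\,J_F,$$
where $J_F$ has orthonormal columns orthogonal to those of $O$. For each $P$ with fixed point set exactly $F$, we also construct $J_P$, with orthonormal columns orthogonal to those of $O$ and $U_F$. They will have the property that
$$\Delta_P=PO-U_F-\sqrt{1-q}\,J_P$$
has at most $k=O_\eta(\log n)$ singular values above $3\eta$.

Suppose first that $q\ge\eta$, and let $1_F$ be the coordinate projection. Since $O^T1_FO\simeq qI$, the matrix $(I-OO^T)1_FO$ has Gram matrix $\simeq q(1-q)I$. Its polar factor $J_F$ satisfies $U_F\simeq1_FO$.

Write $PO=1_FO+M$, where $M=P1_{F^c}O$. Then
$$(1_FO)^TM=0,\qquad O^TM\simeq0,\qquad M^TM\simeq(1-q)I,$$
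where the middle relation holds because $P1_{F^c}$ has trace zero. Since $q(1-q)\ge\eta/2$, also $J_F^TM\simeq0$. Project $M$ off the ranges of $O$ and $J_F$, and let $J_P$ be the polar factor. Then $\Delta_P\simeq0$.

If $q=0$, put $q_0=\#F/n<\eta$. The polar factor $J_P$ of $(I-OO^T)PO$ satisfies $PO\simeq q_0O+\sqrt{1-q_0^2}\,J_P$, which gives the claim.

In both cases choose a projection $\Pi_P$ of corank at most $k$ with $\|\Delta_P\Pi_P\|\le3\eta$. By (G1) and the choice of $\eta$, overwhelmingly
$$|\Gamma\Delta_P\Pi_P|\le\delta\sqrt N.\tag{A.5}$$

**Step 2: typical points of $B$ have $|Y|_k=o(\sqrt N)$.** Let $Y\sim\gamma$, fix $u>0$, and take $M$ in the net (G4). Let $\Pi$ project off the row space of $M$. Then $Y\Pi$ is independent of $Y(I-\Pi)$, and hence of $\langle Y,M\rangle$. Moreover $|Y(I-\Pi)|\le\sqrt{2rk}=o(\sqrt N)$ with probability at least $1/2$. By (A.4),
$$\mathbb P\big(Y\in B,\ \langle Y,M\rangle\ge u\sqrt N\big)\le\mathbb P(Y\Pi\in A_{\rho+o(1)})\,e^{-u^2N/2}\le2\gamma(A_{\rho+o(1)})\,e^{-u^2N/2}.$$
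Continuity of $f$ at $\rho$ gives $\gamma(A_{\rho+o(1)})=\mu e^{o(N)}$, and the net has $e^{o(N)}$ elements. So, conditionally on $Y\in B$, w.h.p. $|Y|_k=o(\sqrt N)$.

**Step 3: no set of neurons carries excess information.** Let $Y,G\sim\gamma$ be independent, and let $V_q=qY+\sqrt{q(1-q)}\,G$. This is Gaussian with variance $q$, and $(Y,V_q)$ has the law of $(Y_I,\Gamma U_F)$. Define
$$\psi_q(z)=\mathbb P\big(z+\sqrt{1-q}\,G\in A_{\rho+3\delta}\big),\qquad E_q=\{z:\psi_q(z)>\mu^{1-q}e^{3\varepsilon N}\},$$
$$B_q=\{y\in B:\ \mathbb P(V_q\in E_q\mid Y=y)>4^{-n}\}.$$
We claim that, for large $n$ and uniformly in $q$,
$$\gamma(B_q)\le\mu e^{-\varepsilon N}.\tag{A.6}$$
For $q=0$ we have $V_0=0$ and $\psi_0(0)\le\mu e^{\varepsilon N}$, so $B_0$ is empty.

For $q>0$, let $E_q'$ be the open $\delta\sqrt N$-neighborhood of $E_q$. For $z\in E_q'$, the point $z+\sqrt{1-q}\,G$ lies in $A_{\rho+4\delta}$ with probability above $\mu^{1-q}e^{3\varepsilon N}$. Markov's inequality gives
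$$\mathbb P(V_q\in E_q')\le\gamma(A_{\rho+4\delta})\,\mu^{q-1}e^{-3\varepsilon N}\le\mu^qe^{-2\varepsilon N}.$$
On the other hand, $n=o(N)$, so (G1) gives $\mathbb P(V_q\in E_q'\mid Y=y)=1-o(1)$ uniformly for $y\in B_q$.

Suppose $\gamma(B_q)>0$, and condition on $Y\in B_q$. By (G2), the relative entropy of the conditional law of $V_q$ with respect to its unconditional law is at most $q\log(1/\gamma(B_q))$. Data processing on the event $E_q'$ bounds it from below, so
$$q\log\frac1{\gamma(B_q)}\ge(1-o(1))\Big(q\log\frac1\mu+2\varepsilon N\Big)-\log2\ge q\log\frac1\mu+\varepsilon N .$$
This proves (A.6).

Let $\mathcal G$ be the event that $Y_I\in B$ and that, for every $F$ considered in Step 1,
$$\Gamma U_F\notin E_q,\qquad|\Gamma U_F|_k\le\delta\sqrt N.$$
There are at most $n$ values of $q$ and $2^n$ sets $F$. Given $Y_I\in B$, the first condition therefore holds for all $F$ w.h.p., by (A.6).

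Each $\Gamma J_F$ is independent of $Y_I$. Outside probability $2e^{-2n}$, it satisfies
$$|\Gamma J_F|_k\le\sqrt k(\sqrt r+\sqrt p)+2\sqrt n=o(\sqrt N).$$
Together with Step 2, this gives the second condition. Hence $\mathbb P(\mathcal G)\ge\mu/2$.

**Step 4: counting.** Let $Z=\#\{P:Y_P\in B\}$. Take $P$ whose fixed point set $F$ is as in Step 1. If $\mathcal G$ and (A.5) hold and $Y_P\in B$, then (A.4) gives
$$\Gamma U_F+\sqrt{1-q}\,\Gamma J_P\Pi_P\in A_{\rho+2\delta+o(1)}.$$
The matrix $\Gamma J_P$ is standard Gaussian and independent of $(Y_I,\Gamma U_F)$. Restoring the independent component $\Gamma J_P(I-\Pi_P)$ as in Step 2 shows that the displayed event has conditional probability at most $2\psi_q(\Gamma U_F)$. On $\mathcal G$ we have $Y_I\in B$ and $\Gamma U_F\notin E_q$, so
$$\mathbb P(\mathcal G,\ Y_P\in B)\le2\mu^{2-q}e^{3\varepsilon N}+O(e^{-4N}).$$

At most $e^{(1-q)N}$ permutations have fixed point set $F$. At most $2^ne^{\eta N}$ permutations have more than $(1-\eta)n$ fixed points, and each contributes at most $\mu$. Since $\mu e^N\ge e^{-o(N)}$, summing gives
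$$\mathbb E[Z1_{\mathcal G}]\le\mu^2e^{N+3\varepsilon N+o(N)}.$$

Both $Z$ and the law of $\Gamma$ are invariant under $\Gamma\mapsto\Gamma P$. By this symmetry and Cauchy–Schwarz,
$$\mathbb P(Z>0)=n!\,\mathbb E\frac{1_{\{Y_I\in B\}}}{Z}\ge n!\,\frac{\mathbb P(\mathcal G)^2}{\mathbb E[Z1_{\mathcal G}]}\ge e^{-3\varepsilon N-o(N)}.$$

The function $\min_P\operatorname{dist}(Y_P,A)$ is $1$-Lipschitz in $\Gamma$, and is at most $\rho\sqrt N$ when $Z>0$. By (G1) it is w.h.p. at most $(\rho+\sqrt{6\varepsilon}+o(1))\sqrt N$. Both $\rho$ and $\varepsilon$ can be taken arbitrarily small. ∎

### A.4 Proof of Theorem 3.2

**Part (ii).** Fix $\theta>0$ and put $O=O_\theta$. Take $S$ diagonal and write $W=S^{1/2}\bar\Gamma$, with $\bar\Gamma$ standard Gaussian. Let $\Gamma$ consist of the $r\le m/\theta$ rows belonging to eigenvalues at least $\theta/m$. Put
$$\Phi(Y)=\mathbb E[L(t\xi)\mid\Gamma O=Y].$$
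This function is $C/\sqrt N$-Lipschitz. Given $\Gamma O$, the value $L(t\xi)$ is $C\sqrt{\theta/N}$-Lipschitz in the remaining Gaussian coordinates. Thus, for each $P$, overwhelmingly
$$|L(tX_P)-\Phi(\Gamma PO)|\le C\sqrt\theta.\tag{A.7}$$

Compressing $\xi$ to the retained eigenspaces shows that $|\Gamma O|_k\le\theta^{-1}\sqrt{md}\,|\xi|_k$ for every $k$. The hypothesis and (A.7) therefore show that
$$A=\big\{Y:\ \Phi(Y)\le a+C\sqrt\theta,\ \ |Y|_{\lceil\log n\rceil}\le\delta_n\sqrt{md}/\theta\big\}$$
has $\gamma(A)\ge e^{-N-o(N)}$. Proposition A.2 applies by (A.3). It yields $P$ with $\Phi(\Gamma PO)\le a+C\sqrt\theta+o(1)$. Use (A.7) for all $P$ simultaneously, and let $\theta\to0$.

**Part (i).** Fix $\eta\in(0,1)$, and let $p(\theta)$ be the number of columns of $O_\theta$. Since $\int_0^\infty p(\theta)\,d\theta=d|H|^2\le4d$, some $\theta\in[\eta^2e^{-5/\eta^2},\eta^2]$ satisfies $\theta p(\theta)\le\eta^2d$. Put $O=O_\theta$.

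Fix a diagonal $D$ with $\|D\|\le\Lambda$ and put $t=|D|/\sqrt n$. Let $DO=JQ$ be a polar decomposition. With $W'$ an independent copy of $W$, define
$$\xi'=WJO^TH+W'(I-OO^T)H .$$
This has the law of $\xi$. We work on the event $\|W\|,\|W'\|\le3\sqrt{n/m}$. On it, $\|\xi'\|\le\kappa/\sqrt{\log n}$ for a constant $\kappa$.

We compare $t\xi'$ with
$$X_D=tWJO^TH+W(I-JJ^T)DH+WJM,$$
where
$$M=J^TDH-tO^TH=(Q-tI)O^TH+J^TD(I-OO^T)H .$$
Apply (A.3) to $D^2/\Lambda^2$ with $\omega=1$. It shows that $Q-tI$ has only $O_\eta(1)$ singular values above $\eta$. By the choice of $\theta$, we can write $M=M_1+M_2$ with
$$|M_1|\le C\eta,\qquad\|M_1\|\le C\eta/\sqrt d,\qquad|M_2|=O_\eta(d^{-1/2}).$$
Overwhelmingly $|WJM_1|\le C\eta$, by (A.1). Also $|WJM_2|\le\|W\||M_2|=o(1)$.

It remains to compare the Gaussian terms $W(I-JJ^T)DH$ and $tW'(I-OO^T)H$. Both are independent of $WJ$. Since $(I-JJ^T)DO=0$, both are $C\eta/\sqrt N$-Lipschitz functions of standard Gaussians. At a data point $x$ their laws are $N(0,v(x)S)$ and $N(0,v'(x)S)$, where
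$$nv=|Dh|^2-|J^TDh|^2,\qquad nv'=t^2\big(|h|^2-|O^Th|^2\big).$$
Lemma A.1(c) and the bound on $|M|$ give
$$\mathbb E_x(\sqrt v-\sqrt{v'})^2\le\mathbb E_x|v-v'|\le C\eta .$$

Add either term to $tWJO^TH$ and condition on $WJ$. The mean of the loss (its root mean square, for the second type of loss) depends only on these one-point laws. Coupling them at each $x$ shows that the two values differ by at most $C\sqrt\eta$. By (G1), each loss is overwhelmingly within $C\eta$ of its value. So, outside an event of probability $O(e^{-4N})$,
$$|L(X_D)-L(t\xi')|\le C\sqrt\eta .$$

Apply this with $WP$ in place of $W$, for every $P$ and every $D$ in an operator-norm $\eta$-net of the admissible diagonal matrices. There are $n!\,e^{O_\eta(n)}$ such pairs. By the hypothesis, w.h.p. none has $L(t\xi')\le a$. By (A.2), every admissible $g$ then has $L(X_g)\ge a-C\sqrt\eta$. Let $\eta\to0$. ∎

### A.5 Proof of Theorem 4.1

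Since $\|\mathcal C\|\le1/(md)$ and $\operatorname{tr}\mathcal C\le1$, concavity gives
$$md\operatorname{tr}\mathcal C\cdot\log\big(1+s/(md)\big)\le2\log n!\le s .$$
Thus $s\asymp N$ and $s\|\mathcal C\|=O(1)$.

The covariance of $\xi$ is $\hat{\mathcal C}=S\otimes\hat K$. By Lemma A.1(a), $\hat{\mathcal C}-\mathcal C$ has norm $o(1/N)$ and trace $o(1)$. Consequently
$$\operatorname{tr}[(\hat{\mathcal C}-\mathcal C)\mathcal R]=o(1)\quad\text{whenever }I-\mathcal R\text{ has trace norm }O(N).\tag{A.8}$$
Differentiating along the segment from $\mathcal C$ to $\hat{\mathcal C}$ gives $\log\det(I+s\hat{\mathcal C})=2\log n!+o(N)$. With $\hat{\mathcal R}=(I+s\hat{\mathcal C})^{-1}$, we also have $\hat{\mathcal E}:=\langle T,\hat{\mathcal R}T\rangle=\mathcal E(T)+o(1)$.

We will use that $\hat{\mathcal R}$, and likewise each $\mathcal R_j$, preserves bounded diffuse sequences. Each power of $s\hat{\mathcal C}$ does so, because it acts by left and right multiplication with bounded product of norms. The resolvent is uniformly approximated by polynomials on the bounded spectrum.

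For $t>0$, Gaussian integration gives
$$\mathbb E\exp\Big(-\frac{s}{2t^2}\big(|T-t\xi|^2-\hat{\mathcal E}\big)\Big)=\det(I+s\hat{\mathcal C})^{-1/2}=(n!)^{-1+o(1)}.\tag{A.9}$$

**Lower bound.** By (A.9) and Markov's inequality, for $0<t\le\Lambda$,
$$\mathbb P\big(|T-t\xi|^2\le\hat{\mathcal E}-\varepsilon\big)\le(n!)^{-1+o(1)}e^{-s\varepsilon/(2\Lambda^2)}.$$
For $t=0$ the event is empty. Theorem 3.2(i), with $L(X)=|T-X|$, gives the lower bound over $\mathcal M_\Lambda$.

**Upper bound.** Choose
$$t^2=\frac{\hat{\mathcal E}-|\hat{\mathcal R}T|^2}{\operatorname{tr}(\hat{\mathcal C}\hat{\mathcal R})}\asymp|T|^2-\hat{\mathcal E}.$$
This is bounded, and we take $\Lambda$ larger than its square root. Along a subsequence where $t\to0$, a vanishing multiple of the identity suffices. So assume that $t$ is bounded below.

Tilt the law of $\xi$ by the exponential in (A.9). Under the tilted law, $T-t\xi$ is Gaussian with mean $\hat{\mathcal R}T$ and covariance $t^2\hat{\mathcal C}\hat{\mathcal R}$. By the choice of $t$ and (G1), $|T-t\xi|^2=\hat{\mathcal E}+o(1)$ w.h.p.

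Moreover, $\xi$ has diffuse mean $(I-\hat{\mathcal R})T/t$ and covariance at most $\hat{\mathcal C}$, so it is diffuse w.h.p. On the intersection of these two events the tilted density is $(n!)^{1+o(1)}$. The intersection therefore has original probability $(n!)^{-1-o(1)}$, and Theorem 3.2(ii) applies. ∎

### A.6 Proof of Theorem 4.2

Each batch satisfies (3.1), and w.h.p. satisfies Lemma A.1. The logarithm of its number of permutations is $(1+o(1))\tau^2/2$. The derivative of $\log\det(I+z\mathcal C)$ on $[0,s]$ is of order one, and the second derivative is $O(1/N)$. Thus, with constants independent of $b$,
$$c_j\asymp1,\qquad s_j-s_{j+1}=\frac{\tau^2}{c_j}\big(1+O(1/b)\big).$$

Suppose inductively that $T_j$ is bounded and diffuse. Then so is $Z_j$, and it is independent of the outgoing weights of batch $j$. Put $w=\tau|\mathcal C^{1/2}Z_j|=O(b^{-1/2})|T_j|$. We claim that w.h.p.
$$\langle Z_j,\xi_j\rangle\ge w-o(1),\qquad\langle\xi_j,\mathcal R_j\xi_j\rangle\le c_j+O(b^{-1/2}),\qquad w\xi_j\text{ is diffuse}.\tag{A.10}$$

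If $w\to0$ along a subsequence, the identity permutation proves the first claim. Otherwise let $\hat{\mathcal C}$ be the covariance of the batch output, and shift that output by
$$\tau\hat{\mathcal C}Z_j/|\hat{\mathcal C}^{1/2}Z_j| .$$
The shift is diffuse, has Cameron–Martin norm $\tau$, and has inner product $w+o(1)$ with $Z_j$. By a change of measure, diffuse outputs with inner product at least $w-o(1)$ have probability at least $e^{-\tau^2/2-o(N)}$. Theorem 3.2(ii), for a linear functional, gives the first claim.

The second claim follows from (A.8), (G1) and a union bound over the permutations of the batch.

For the third, fix $\theta,\eta>0$. Let $\mathcal V$ be the space of operators supported on the eigenspaces of $S$ above $\theta/m$ and of the batch's empirical kernel above $\theta/d$. The norm $|\cdot|_{\lceil\log n\rceil}$ of an output's component orthogonal to $\mathcal V$ has mean $o(1)$ and Lipschitz constant $C\sqrt{\theta/N}$. It is therefore at most $C\sqrt\theta$ for all permutations.

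On $\mathcal V$, the net (G4) with $k=\lceil\log n\rceil$ has $e^{o(N)}$ elements $M$. A union bound over these and over permutations gives
$$\langle Z_j+\eta M,\xi_j\rangle\le\tau|\mathcal C^{1/2}(Z_j+\eta M)|+o(1)\le\sqrt{w^2+C\eta^2}+o(1),$$
because $\tau^2\langle\mathcal CZ_j,M\rangle=o(1)$. Subtracting the first claim gives $w\langle M,\xi_j\rangle\le C\eta+o(1)$. Letting $\eta,\theta\to0$ proves the third claim.

Now let $\Psi_j=\langle T_j,\mathcal R_jT_j\rangle\asymp|T_j|^2$. Since $\lambda_j=w/c_j$, (A.10) gives
$$\langle T_{j+1},\mathcal R_jT_{j+1}\rangle\le\Psi_j-w^2/c_j+O(b^{-3/2})\Psi_j+o(1).$$
Next,
$$\mathcal R_{j+1}-\mathcal R_j\preceq\frac{\tau^2}{c_j}\big(1+O(1/b)\big)\,\mathcal C\mathcal R_j^2,\qquad\tau|\mathcal C^{1/2}\mathcal R_jT_{j+1}|\le w+O(1/b)|T_j| .$$
Replacing $\mathcal R_j$ by $\mathcal R_{j+1}$ thus adds at most $w^2/c_j+O(b^{-3/2})\Psi_j$. The leading terms cancel, leaving
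$$\Psi_{j+1}\le\big(1+O(b^{-3/2})\big)\Psi_j+o(1).$$
With the third claim in (A.10), this closes the induction.

Since $\Psi_0=\mathcal E(T)$ and $\Psi_b=|T_b|^2$, the error bound follows. The scalings are $(1+o(1))\sqrt b\,\lambda_j=O(1)$. ∎

### A.7 Proof of Theorem 5.1

Given $\tilde h_j$, the inner product $\langle h_i,\tilde h_j\rangle$ is centered and $|\tilde h_j|/\sqrt d$-Lipschitz in $u_i$. The bound on inner products follows from (G1).

Apply Lemma A.1(a,b) to the vectors $(h_i,\tilde h_i)/\sqrt2\in\mathcal H\oplus\mathcal H$. Their kernel has zero off-diagonal block, so $d\,\tilde H^TgH\simeq0$ uniformly for $g\in\mathcal M_\Lambda$. Fix $\theta>0$, and let $O\in\mathbb R^{n\times p}$ be the matrix $O_\theta$ built from $\tilde H$. Then
$$\sqrt d\,O^TgH\simeq0,\qquad\text{and in particular}\quad|O^TgH|=o(1).\tag{A.11}$$

Split $T=W\tilde H$ into the orthogonal parts $T_\parallel=WOO^T\tilde H$ and $T_\perp=T-T_\parallel$. With $W''$ an independent copy of $W$, put
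$$W'=W(I-OO^T)+W''OO^T,\qquad X_g'=W'gH .$$
Then $W'$ has the law of $W$ and is independent of $T_\parallel$.

We have $X_g-X_g'=G\,O^TgH$, where $G=(W-W'')O$ satisfies $|G|=O_\theta(\sqrt d)$ and $\|G\|=O_\theta(1+\sqrt{d/m})$ w.h.p. Separating the large and small singular values in (A.11), for every $\eta>0$,
$$|X_g-X_g'|\le\eta\frac{|G|}{\sqrt d}+C_{\eta,\theta}\|G\|\sqrt{\frac{\log n}{d}} .$$
Hence $\sup_g|X_g-X_g'|=o(1)$ w.h.p.

Next, $\langle T_\perp,X_g\rangle$ is a Gaussian quadratic form with matrix $S\otimes M$, where $M=(I-OO^T)\tilde HH^Tg^T$. Its mean is
$$\operatorname{tr}S\cdot\big(\langle\tilde H,gH\rangle-\langle O^T\tilde H,O^TgH\rangle\big)=o(1),$$
by the bound on inner products and (A.11). Also $|S\otimes M|\le C\sqrt{\theta/N}$ and $\|S\otimes M\|\le C\sqrt\theta/N$. By (G3), overwhelmingly $|\langle T_\perp,X_g\rangle|\le C\sqrt\theta$. A union over signed permutations and convexity extend this to all $g\in\mathcal M_\Lambda$. Uniformly in $g$, therefore,
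$$|T-X_g|^2=|T_\parallel-X_g'|^2+|T_\perp|^2+O(\sqrt\theta).$$

By (A.1) and (G3), $T_\parallel$ is w.h.p. diffuse and bounded independently of $\theta$. Theorem 4.1 shows that the infimum equals $\mathcal E(T_\parallel)+|T_\perp|^2+O(\sqrt\theta)$.

Let $\mathcal R=(I+s\mathcal C)^{-1}$, and let $\mathcal C_\parallel,\mathcal C_\perp$ be the covariances of the two parts. By (G1), $\mathcal E(T_\parallel)+|T_\perp|^2$ concentrates around
$$\operatorname{tr}[(\mathcal C_\parallel+\mathcal C_\perp)\mathcal R]+\operatorname{tr}[\mathcal C_\perp(I-\mathcal R)].$$
The last term is at most $\|\mathcal C_\perp\|\,s\operatorname{tr}\mathcal C=O(\theta)$. The first is $\operatorname{tr}[(S\otimes\tilde K)\mathcal R]+o(1)$, as in (A.8). Let $\theta\to0$. ∎

### A.8 Proof of Corollary 5.2

Write $\mathrm{ReLU}(z)=z/2+|z|/2$. The odd part gives $K$ the eigenvalue $1/(4d)$ on the $d$ linear functions. The centered even part contributes trace $c/4+o(1)$. By rotation invariance, it acts by scalars on the spherical harmonics of even degree at least two. These spaces have dimension at least $(d+2)(d-1)/2$, so the corresponding eigenvalues are $O(d^{-2})$.

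For $s=4d^2y$ with $y$ bounded, it follows that
$$\log\det(I+s\mathcal C)=d^2\big(\log(1+y)+cy+o(1)\big),\qquad\operatorname{tr}[\mathcal C(I+s\mathcal C)^{-1}]=\frac14\Big(\frac1{1+y}+c\Big)+o(1).$$
Theorem 5.1 now gives the middle row.

For the first row, w.h.p. $|T|^2=(c+1)/4+o(1)$, and $\|T\|=O(d^{-1/2})$ by (G1) and (G3). An operator of rank $r$ therefore has squared distance at least $|T|^2-O(r/d)$ from $T$.

For the last row, every coordinate of $X_g$ lies in the span of the $h_i$. This space has dimension at most $n$ and is independent of $T$. By (G1) and the law of large numbers, the projection of $T$ onto it has energy at most the sum of the top $n$ eigenvalues of $K$, plus $o(1)$. That sum is $1/4+O(n/d^2)=1/4+o(1)$, which gives the lower bound $c/4$.

For the upper bound, let $U,\tilde U$ be the matrices with rows $u_i,\tilde u_i$, and take $g=\tilde UU^T/n$. The vector $U^Th(x)/n$ has mean $x/2$ and total variance $O(d/n)=o(1)$. So $X_g$ differs by $o(1)$ from $W\tilde Ux/(2\sqrt n)$, the odd part of $T$. The remaining error is the energy $c/4+o(1)$ of the even part. ∎
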